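# Towards Depth-Independent Multilevel Optimization: A Level-Sampling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel optimization describes a sequence of decision makers, each of whom anticipates all later ones. For analytic problems with $n$ levels, Gu and Chen give the rate $O(n^nJ^{n+1}/N)$ for $N$ gradient steps with exact lower-level solutions, where $J$ bounds certain derivatives. We first determine the optimal smoothness constant under such bounds, which replaces $n^n$ by a single exponential. We then remove the dependence on $n$ for followers with quadratic private costs and interactions that are analytic in a complex tube. The cost is governed by a *total coupling* $\tau$. Uniformly in depth and dimension, and with all lower-level work counted, an $\epsilon$-stationary point costs $(1/\epsilon)^{2^{\Theta(\tau)}}$ gradient queries for large $\tau$. We prove both the upper and the lower bound. When $\tau$ is below an absolute constant, $\tilde O(\epsilon^{-3})$ queries suffice. The main tool is an unbiased estimator of the $n$-level gradient that uses fewer than two complex gradient evaluations on average.

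## 1 Introduction

Multilevel optimization goes back to Stackelberg's leader–follower games and now appears in hyperparameter tuning, adversarial learning and dynamic games. Its two-level case is well understood. Implicit differentiation gives the leader's gradient [2], and first-order methods find an $\epsilon$-stationary point with $\tilde O(\epsilon^{-2})$ queries [3, 4].

Deeper hierarchies are harder. Each level differentiates the responses of the levels below it, so the leader's gradient involves derivatives of order up to $n$. Each level also calls a solver for the remaining hierarchy, so the costs of nested loops multiply.

Gu and Chen [1] give a recursive gradient formula and the rate $O(n^nJ^{n+1}/N)$. This rate assumes exact gradients. Their cost of $O(d^3n^4)$ per gradient, for variables of dimension $d$, counts matrix operations. It includes neither solving the lower levels nor differentiating their Jacobians. We know of no earlier guarantee for nonlinear, anticipating levels whose total cost is even polynomial in $n$.

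This paper improves their result in three ways.

1. Under their derivative bounds we find the optimal smoothness constant, which gives the rate $O(J(1+J)^{2n-2}/N)$ (Theorem 4.2).
2. Under a quantitative form of analyticity we give a method whose rate and total query cost do not depend on $n$ (Theorem 4.3, the main result).
3. We show that the exponent of this cost has the correct, exponential, dependence on the total coupling (Theorem 4.4).

All proofs are in Appendix A.

## 2 Background

### 2.1 Formulation of Multilevel Optimization

Level $i$ controls $x_i\in\mathbb R^{d_i}$ and has loss $f_i(x_1,\dots,x_n)$. The best responses $r_i$ and the *reductions* $h^{[i]}$ of a function $h$ are defined backwards from $h^{[n]}=h$:
$$r_i(x_{<i})=\arg\min_u f_i^{[i]}(x_{<i},u),\qquad h^{[i-1]}(x_{<i})=h^{[i]}(x_{<i},r_i(x_{<i})).$$
The leader minimizes $F=f_1^{[1]}$, starting from $x^0$ with $F(x^0)-\inf F\le\Delta$. A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E|\nabla F(\hat x)|^2\le\epsilon^2$.

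We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|x\|=\sum_i|x_i|$, and $\|p\|_*=\max_i|p_i|$. The map $P_j$ sets every block except the $j$-th to zero, so $\|P_jp\|\le\|p\|_*$. Jacobians of gradient fields are measured from $\|\cdot\|$ to $\|\cdot\|_*$.

### 2.2 Analytic Problems and Total Coupling

Except in Theorem 4.2, the losses have the form
$$f_1=g_1,\qquad f_i(x)=\tfrac{\mu_i}{2}|x_i|^2+g_i(x)\quad(i\ge2),$$
with known $\mu_i>0$. Each *coupling* $g_i$ may depend on all variables. A *query* returns $\nabla g_i(x)$ for one $i$ and one real $x$.

Call a real function *$(G,\rho)$-regular* if it extends holomorphically to the tube $\|\operatorname{Im}z\|<\rho$, with $\|\nabla h\|_*\le G$ there. We use two assumptions.

- **(A1)** Every $g_i$ is $(G,\rho)$-regular.
- **(A2)** Every $g_l^{[b]}$ with $l\le b$ is $(G,\rho)$-regular. For $i\ge2$, $f_i^{[i]}$ is $(\mu_i/\kappa)$-strongly convex in $x_i$, where $\kappa\ge1$.

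The *weight* of level $i$ is $w_i=G/(\rho\mu_i)$, and the *total coupling* is $\sum_{i\ge2}w_i$. Let $\mathcal P(\tau,\kappa)$ be the class of problems, of any depth and dimension, that satisfy (A1) and (A2) and have total coupling at most $\tau$.

The regularity in (A2) is the complex version of the assumption in [1] that best responses have bounded derivatives. Suppose the $g_i$ are $(G_0,\rho_0)$-regular, and each $r_i$ is holomorphic on the tube of radius $\rho_0$ with block derivatives bounded by $K_i$. Then $z\mapsto(z,r_i(z))$ enlarges distances and imaginary parts by at most $1+K_i$. Hence all reduced couplings are $(\Lambda G_0,\rho_0/\Lambda)$-regular, where $\Lambda=\prod_i(1+K_i)$.

As an example, take $g_i=c_i(x_1+\dots+x_n)$ with regular $c_i$, and $\mu_i=n-1$. This is a sequential game with time step $1/(n-1)$, in which players with different goals move a common state. It satisfies (A1) with total coupling $G/\rho$ for every $n$.

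We rescale variables by $\rho$ and losses by $G\rho$, so that **$G=\rho=1$ and $w_i=1/\mu_i$**. In the original units, $\epsilon$ and $\Delta$ should be read as $\epsilon/G$ and $\Delta/(G\rho)$. We fix $\tau_0=1/40000$; no constant has been optimized.

## 3 A Level-Sampling Algorithm for Multilevel Optimization

Consider a segment of levels $a+1,\dots,b$, and suppose the functions $g_l^{[b]}$, $l\le b$, are regular. We want to compute $\nabla g_l^{[a]}$ from the fields $p_b^l=\nabla g_l^{[b]}$. The choice $a=l=1$, $b=n$ gives $\nabla F$.

### 3.1 The gradient through one level

All fields in this section are defined on the space of the first $b$ blocks. Give level $j$ a complex weight $t_j$ and an *order* $m=\alpha_j\in\{0,1,\dots,\infty\}$. For $l<j$, define $p_{j-1}^l(z)=q_m$ by
$$
\begin{aligned}
y_0&=z, & y_{s+1}&=z-t_jP_j\,p_j^j(y_s), && y=y_m,\\
q_0&=p_j^l(y), & q_{s+1}&=q_0-H(q_s), && 0\le s<m.
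\end{aligned}\tag{1}
$$
For $1\le m<\infty$ we use
$$H(q)=\frac1{m+1}\sum_{\zeta^{m+1}=1}\zeta^{-1}p_j^j(y+\zeta t_jP_jq).$$
For $m=\infty$ we use $H(q)=t_jDp_j^j(y)P_jq$ and take limits in (1).

Order $0$ skips the level, and order $\infty$ is implicit differentiation. A step of finite order $m$ evaluates the fields $p_j$ exactly $(m+1)^2$ times. We write $p_j^l(z;t,\alpha)$ when the parameters matter.

The first lemma bounds these fields independently of the number of levels.

**Lemma 3.1.** *Let $\delta_j=\frac12-150\sum_{i>j}|t_i|-\|\operatorname{Im}z\|$. For every choice of orders, $p_j^l$ is well defined and holomorphic in $(z,t)$ on $\{\delta_j>0\}$. On this set,*
$$\|p_j^l\|_*\le2,\qquad \|D_zp_j^l\|\le\delta_j^{-1/2}.$$

**Lemma 3.2.** *Suppose $\sum_{a<j\le b}w_j\le1/600$. Let $z=(x_{\le a},0)$ be real, and let $l\le a$.*

*(a) Each $f_j^{[j]}$ in the segment is $(\mu_j/2)$-strongly convex in $x_j$. The first $a$ blocks of $p_a^l(z;w,\infty)$ equal $\nabla g_l^{[a]}(x_{\le a})$.*

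*(b) For every finite multi-index $\alpha$, the functions $p_a^l(z;t,\alpha)$ and $p_a^l(z;t,\infty)$ have the same coefficient of $t^\alpha$.*

### 3.2 The gradient through many levels

**High-level idea.** The gradient is a power series in the weights. Its coefficient of $w^\alpha$ involves only the levels in the support of $\alpha$, and Lemma 3.2(b) gives access to it with $4^{|\alpha|}$ evaluations. Lemma 3.1 bounds the series on an $\ell_1$-ball of fixed radius, so all terms of degree $k$ together are geometrically small. We can therefore sample a single monomial, usually of low degree.

> **Algorithm 1: Estimate of $\nabla g_l^{[a]}(x)$**
>
> 1. Draw $k\ge0$ with probability $\frac78\,8^{-k}$.
> 2. Draw $k$ levels of the segment independently, with probabilities proportional to $w_j$. Let $\alpha_j$ count the draws of level $j$. Let $\pi(\alpha)$ be the probability that steps 1 and 2 produce $\alpha$.
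> 3. If $\alpha_j>0$, set $t_j=\frac{\alpha_j}{600k}e^{\mathrm i\theta_j}$, with independent uniform phases $\theta_j$. Otherwise set $t_j=0$.
> 4. Compute $p=p_a^l((x,0);t,\alpha)$ recursively by (1).
> 5. Return the first $a$ blocks of $\operatorname{Re}(Wp)$, where $W=w^\alpha t^{-\alpha}/\pi(\alpha)$.

**Theorem 3.3.** *If the segment has total weight at most $\tau_0$, then Algorithm 1 is unbiased. For every outcome of its random choices, its output is bounded by $3$ in $\|\cdot\|_*$ and is $3$-Lipschitz in $x$. In expectation it evaluates the fields $p_b$ at most $7/4$ times, at complex points.*

## 4 Theoretical Analysis

From here on, all queries are at real points.

### 4.1 Complexity of Calculating Gradients

Complex values can be extrapolated from real ones, and Algorithm 1 tolerates errors in its evaluations. For large $\tau$ we cut the hierarchy into $O(\tau)$ segments and let each serve as an inexact oracle for the one above it.

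**Theorem 4.1.** *Let $B=2\tau/\tau_0+1$. There is a constant $C$, polynomial in $1+\tau$ and $\kappa$, with the following property. On $\mathcal P(\tau,\kappa)$, for every $\eta\in(0,1]$, one can estimate $\nabla F(x)$ with expected error at most $\eta$ using at most $(C^2/\eta)^{2^{B+2}}$ queries in expectation.*

### 4.2 Convergence Analysis

#### 4.2.1 Convergence with exact gradients

We begin in the setting of [1, Theorem 4.2], allowing vector variables. That theorem lists only pure second derivatives. Its proof uses Lipschitz continuity of the partial derivatives in all variables, so we bound the mixed ones too.

**Theorem 4.2.** *Suppose $f_1$ and the $r_i$ are twice continuously differentiable. Suppose the first and second block derivatives of $f_1$ are bounded by $G$ and $M$, and those of each $r_i$ by $K$ and $S$, where all four constants are positive. Then $\nabla F$ is Lipschitz with constant*
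$$L_n=M(1+K)^{2n-2}+GS(1+K)^{n-2}\sum_{j=0}^{n-2}(1+K)^j,$$
*and gradient descent with step $1/L_n$ satisfies $\frac1N\sum_{s<N}|\nabla F(x^s)|^2\le2L_n\Delta/N$. No smaller Lipschitz constant is valid, even for scalar analytic problems with bounded $f_1$.*

With $J=\max\{G,M,K,S,1\}$ we have $L_n\le2J(1+J)^{2n-2}$. For fixed $J$ this removes the factor $n^n$. Sharpness also shows that the power $J^{n+1}$ in the smoothness estimate of [1] cannot hold uniformly in $J$ when $n\ge3$.

#### 4.2.2 Convergence independent of the depth

**Theorem 4.3 (main).** *Let $0<\epsilon\le1/2$.*

*(a) Assume only (A1) and total coupling at most $\tau_0$. Then all best responses exist and are unique. An $\epsilon$-stationary point can be found with*
$$O\big((\epsilon^{-2}+\Delta\epsilon^{-3})\log(1/\epsilon)\big)$$
*queries in expectation. The implied constant is absolute.*

*(b) For every $\tau$ and $\kappa$, there is a gradient method on $\mathcal P(\tau,\kappa)$ with*
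$$\frac1N\sum_{s<N}\mathbb E|\nabla F(x^s)|^2\le\frac{2\Delta}{N}+\frac{\epsilon^2}{2}.$$
*Each step uses at most $(2C/\epsilon)^{2^{B+3}}$ queries in expectation, with $B$ and $C$ as in Theorem 4.1.*

*Neither bound depends on $n$ or on the dimensions $d_i$.*

### 4.3 Lower Bounds

Let $\mathcal Q(\epsilon,\tau)$ be the least worst-case expected number of queries needed to find an $\epsilon$-stationary point on $\mathcal P(\tau,2)$ with $\Delta=1$.

**Theorem 4.4.** *For $\tau\ge1$ and $\epsilon\le e^{-77}$,*
$$\mathcal Q(\epsilon,\tau)\ge\tfrac19\,(1/\epsilon)^{\frac23\exp((\tau-1)/e^7)}.$$
*This holds for scalar variables, and even if a query reveals an entire function $g_i$.*

Together with Theorem 4.3(b), this gives, for all sufficiently large $\tau$ and all $\epsilon\le e^{-77}$,
$$\mathcal Q(\epsilon,\tau)=(1/\epsilon)^{2^{\Theta(\tau)}}.$$

The hard problems of Theorem 4.4 are very deep. Large coupling remains an obstacle when the algorithm has time to read the whole problem.

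**Proposition 4.5.** *It is #P-hard to approximate $F'(0)$ within $e^{-77}$ for scalar problems in $\mathcal P(O(\log n),2)$ that are given by elementary formulas.*

Thus the polynomial operation count of [1] cannot extend to the whole gradient computation, unless #P-hard problems are solvable in polynomial time.

## 5 Related Work

Besides [1], Sato et al. [5] treat $n$ levels by unrolling the inner solvers, with asymptotic guarantees for the original problem. Giovannelli et al. [6] prove stochastic rates for three levels. Wang and Ma [7] obtain $\tilde O(M^2\kappa^{2M+2}\epsilon^{-2})$ queries for chains of $M$ responses with condition number $\kappa$. Their levels do not anticipate later ones, so no high-order derivatives arise. Their Lemma 2.6 is the analogue for chains of the upper bound in Theorem 4.2. In dynamic games, high-order policy derivatives are commonly discarded [8, 9], which changes the equilibrium being computed.

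Our tools have several sources. Lemma 3.1 adapts the weighted-norm proof of the Cauchy–Kovalevskaya theorem [10] to a discrete hierarchy. Cauchy integrals were used for bilevel gradients in [11]. Random truncation follows [12], and coefficient extraction by random phases follows [13]. Branching methods for nonlinear PDEs [14] also sample terms of a short-time expansion, and accuracy exponents that grow exponentially with time appear in quantum simulation [15].

We also use polynomial extrapolation [16], the penalty formula of [3], and the SPIDER estimator [17]. The lower bounds exploit a Hadamard-type instability, which is known for differential games [18].

## 6 Conclusion

**Summary.** For the analytic hierarchies studied here, the query complexity can be bounded in terms of the total coupling, whatever the depth. It is polynomial in $1/\epsilon$ for every fixed $\tau$, and its exponent is $2^{\Theta(\tau)}$.

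**Limitations and Future Directions.** Theorem 4.3 assumes more than [1]: quadratic private costs and bounds on a complex tube. Its constants are large, and we report no experiments. For small fixed $n$, nested methods can have a better dependence on $\epsilon$. The constant in $2^{\Theta(\tau)}$ and the optimality of the exponent $3$ remain open.

## A Theoretical Proofs

### A.1 The estimator

**The proof of Lemma 3.1.** Cauchy's estimate on the unit tube gives
$$\|Dp_b^l\|\le(\tfrac12+\delta_b)^{-1}\le(2\delta_b)^{-1/2},$$
so the lemma holds for $b$. Assume it for all indices above $i$, and fix $(z,t)$ with $\delta_i>0$.

Take $j>i$ and put $\delta=\delta_j(z,t)$, so that $150|t_j|<\delta\le\frac12$. On the ball of radius $3\delta/4$ about $z$, the fields $p_j$ are bounded by $2$ and are $\ell$-Lipschitz with $\ell=2\delta^{-1/2}$. Note that $\ell|t_j|<1/100$.

Run (1) from any $z'$ with $\|z'-z\|\le\delta/2$. Then $\|y_s-z'\|\le2|t_j|$. Since $\sum_\zeta\zeta^{-1}=0$, we have $\|H(q)\|_*\le\ell|t_j|\|q\|_*$ whenever $\|q\|_*\le3$. The same bound holds for $m=\infty$. By induction $\|q_s\|_*\le3$, and all evaluation points lie within $5|t_j|<\delta/4$ of $z'$.

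For $m=\infty$, both iterations contract with ratio at most $1/100$. The step is therefore a composition of holomorphic maps, or a uniform limit of such compositions. Moreover,
$$\|p_{j-1}^l(z')-p_j^l(z')\|_*\le2\ell|t_j|+3\ell|t_j|=10|t_j|\delta^{-1/2}.$$
Cauchy's estimate on the ball of radius $\delta/2$ gives
$$\|Dp_{j-1}^l(z)-Dp_j^l(z)\|\le20|t_j|\delta^{-3/2}.$$

Now sum over $j>i$. Since $\delta_j-\delta_{j-1}=150|t_j|$, the sums are lower Riemann sums of decreasing functions. Hence
$$\|p_i^l\|_*\le1+\frac{10}{150}\int_0^{1/2}s^{-1/2}\,ds\le2,$$
$$\|Dp_i^l\|\le(2\delta_b)^{-1/2}+\frac{20}{150}\int_{\delta_i}^\infty s^{-3/2}\,ds\le\Big(\frac1{\sqrt2}+\frac4{15}\Big)\delta_i^{-1/2}\le\delta_i^{-1/2}.\qquad\square$$

**The proof of Lemma 3.2.** (a) Take $t=w$ and all orders infinite. At real points $\delta_j\ge\frac14$, so $\|Dp_j^l\|\le2$. We show by downward induction that $p_j^l=\nabla V_j^l$ at real points, for functions satisfying $V_j^l(x_{\le j},0)=g_l^{[j]}(x_{\le j})$. This holds for $j=b$.

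For $u$ in block $j$, the function $|u|^2/(2w_j)+V_j^j(z+u)$ is strongly convex with modulus $\mu_j-2\ge\mu_j/2$. Its first-order condition is the fixed-point equation for $y=z+u$ in (1). Put $V_{j-1}^l(z)=V_j^l(y(z))$. At $z=(x_{<j},0)$ the minimizer is $r_j(x_{<j})$, so $V_{j-1}^l$ has the required restriction.

Let $A=\nabla^2V_j^j(y)$. Then $Dy=(I+w_jP_jA)^{-1}$. By symmetry of $A$,
$$\nabla V_{j-1}^l(z)=(I+w_jAP_j)^{-1}p_j^l(y),$$
which is the limit of the $q_s$.

(b) Work with holomorphic germs in $(z,t)$ at the given real point and $t=0$. Let $\mathcal I$ be the ideal generated by the powers $t_j^{\alpha_j+1}$. Every element of $\mathcal I$ has zero coefficient of $t^\alpha$. It suffices to show, by downward induction, that the fields of orders $\alpha$ and $\infty$ agree modulo $\mathcal I$.

Substituting a germ $z+O(t)$ for $z$ preserves $\mathcal I$, and holomorphic maps send congruent arguments to congruent values. So a step of finite order $m=\alpha_j$ gives congruent outputs when applied to congruent fields. It remains to compare the steps of orders $m$ and $\infty$ on the same fields.

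The difference $y_0-y_\infty$ is divisible by $t_j$, and each iteration gains another factor $t_j$. Thus $y_m-y_\infty$ is divisible by $t_j^{m+1}$. For $m\ge1$, the average over roots of unity retains only Taylor terms of degree $1$ modulo $m+1$. Hence
$$H(q)\equiv t_jDp_j^j(y_\infty)P_jq\pmod{t_j^{m+1}}.$$
It follows by induction that $q_s-q_\infty$ is divisible by $t_j^{s+1}$ for $0\le s\le m$. In particular, $q_m\equiv q_\infty$ modulo $\mathcal I$. $\square$

**The proof of Theorem 3.3.** Let $\sigma\le\tau_0$ be the weight of the segment. For $|\alpha|=k$,
$$\pi(\alpha)=\frac78\,8^{-k}\,\frac{k!}{\alpha!}\,\frac{w^\alpha}{\sigma^k}.$$
Using $\alpha!\le\alpha^\alpha$ and $k^k\le e^kk!$, we get
$$|W|=\frac87(4800\sigma)^k\frac{k^k\alpha!}{k!\,\alpha^\alpha}\le\frac87(4800e\tau_0)^k\le\frac87\,3^{-k}.\tag{2}$$
Since $\sum_j|t_j|\le1/600$, Lemma 3.1 bounds both $p$ and $D_zp$ by $2$ at real points. The output is therefore bounded by $16/7<3$ and has the same Lipschitz constant.

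Let $\sum_\alpha c_\alpha t^\alpha$ be the Taylor series of $p_a^l(z;t,\infty)$. This function is holomorphic on the polydisc $|t_j|<2w_j$, so the series converges absolutely at $w$. Cauchy's formula and Lemma 3.2(b) give $\mathbb E[t^{-\alpha}p\mid\alpha]=c_\alpha$. Therefore
$$\mathbb E[Wp]=\sum_\alpha c_\alpha w^\alpha=p_a^l(z;w,\infty),$$
and Lemma 3.2(a) gives unbiasedness.

The number of evaluations is $\prod_j(\alpha_j+1)^2\le4^k$, and $\mathbb E\,4^k=7/4$. $\square$

### A.2 Real and inexact queries

An *$\eta$-oracle at level $b$* takes $l\le b$ and a real point $x$. Using fresh randomness, it estimates $\nabla g_l^{[b]}(x)$ with expected error at most $\eta$ in each block. Measuring errors block by block avoids a union bound over the levels.

**Lemma A.1.** *Let $\eta\le1$ and $\|\operatorname{Im}z\|\le1/100$. With $O(\log(2/\eta))$ calls to an $\eta$-oracle, one can estimate $p_b^l(z)$ with expected error at most $2\sqrt\eta$ in each block. If the oracle is exact, this error bound holds surely.*

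*Proof.* Write $z=x+\mathrm iv$, where we may assume $v\ne0$. The function $\phi(s)=p_b^l(x+sv/\|v\|)$ is holomorphic and bounded by $1$ on $|s|<1$. Interpolate it at the nodes $j/(100\nu)$, $0\le j\le\nu$, using the single node $0$ if $\nu=0$. Evaluate the interpolant at $\mathrm i\|v\|$.

This point is within $1/50$ of every node. The absolute values of the Lagrange coefficients therefore sum to at most
$$\sum_{j=0}^\nu\frac{(2\nu)^\nu}{j!(\nu-j)!}\le(4e)^\nu\le11^\nu.$$
Hermite's remainder formula on $|s|=1/2$ bounds the interpolation error by $\frac{50}{49}(\frac2{49})^{\nu+1}\le11^{-\nu-1}$. The total expected error is at most $11^\nu\eta+11^{-\nu-1}$. Take $\nu=\lfloor\log_{11}\eta^{-1/2}\rfloor$. $\square$

With inexact evaluations, we modify Algorithm 1 by projecting every returned field value and every $q_s$, block by block, onto $\{\|q\|_*\le3\}$. This does not change an exact run.

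**Lemma A.2.** *Let the segment have weight at most $\tau_0$. The modified algorithm evaluates $p_b$ only where $\|\operatorname{Im}z\|\le1/100$. Fix an output block $i$, and let $E$ be the largest error of any evaluation in any block of $\mathcal J=\operatorname{supp}\alpha\cup\{i\}$. Then block $i$ of the output differs by at most $\frac87E$ from that of the exact run with the same $(\alpha,t)$.*

*Proof.* Step $j$ moves its argument by at most $6|t_j|$, and $6\sum_j|t_j|\le1/100$. This proves the first claim. It also shows that $p_j$ is evaluated only in the convex set $\{\delta_j\ge\frac14\}$, where it is $2$-Lipschitz.

Measure errors of field values by the maximum over the blocks in $\mathcal J$. Suppose $\alpha_j>0$ and every evaluation of $p_j$ has error at most $E'$ at the point where it is made. Compare the exact and inexact steps from the same argument. Projection does not increase errors.

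The errors $Y_s$ of $y_s$ satisfy $Y_{s+1}\le|t_j|(E'+2Y_s)$, so $Y_s\le2|t_j|E'$. The errors $Z_s$ of $q_s$ then satisfy
$$Z_0\le(1+4|t_j|)E',\qquad Z_{s+1}\le(2+8|t_j|)E'+2|t_j|Z_s.$$
Hence $Z_s\le3E'$. At most $k$ levels have $\alpha_j>0$, so the final error is at most $3^kE$. Multiply by (2). $\square$

**Lemma A.3.** *There is $C\ge11$, polynomial in $1+\tau$ and $\kappa$, such that the following holds on $\mathcal P(\tau,\kappa)$. Suppose the segment $a+1,\dots,b$ has weight at most $\tau_0$ or consists of one level. For $\eta\le C^{-2}$, a $C\sqrt\eta$-oracle at level $a$ can be implemented with at most $C\eta^{-2}$ expected calls to an $\eta$-oracle at level $b$.*

*Proof.* First suppose the weight is at most $\tau_0$. Run the modified algorithm with evaluations from Lemma A.1. Bound the maximum in Lemma A.2 by a sum over at most $4^k$ evaluations and $k+1$ blocks. The expected deviation from the exact run, in any one block, is at most
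$$\tfrac87\,\mathbb E[4^k(k+1)]\cdot2\sqrt\eta=8\sqrt\eta.$$
Average $\lceil1/\eta\rceil$ independent runs. By Theorem 3.3, the average of the exact runs has expected error at most $3\sqrt\eta$ in each block. The total error is $11\sqrt\eta$, and the expected cost is $O(\eta^{-1}\log(2/\eta))$.

Now let the segment be the single level $b$, of weight $w\le\tau$. Constants in $O(\cdot)$ below are polynomial in $1+\tau$ and $\kappa$. For $0\le h\le1/(2\kappa(1+\tau))$, put
$$\gamma_h=g_b^{[b]}+hg_l^{[b]},\qquad u_h=\arg\min_u\big\{\tfrac12|u|^2+w\gamma_h(x,u)\big\},\qquad\psi(h)=\nabla_x\gamma_h(x,u_h).$$
The Hessian of the minimized function has eigenvalues in $[1/(2\kappa),1+2\tau]$, and $|u_h|\le2\tau$. Implicit differentiation gives
$$\psi'(0)=\nabla_xg_l^{[b]}-w\nabla^2_{xu}\gamma_0\,(I+w\nabla_{uu}^2\gamma_0)^{-1}\nabla_ug_l^{[b]}=\nabla g_l^{[b-1]}(x).$$
By Cauchy's estimate, the second and third derivatives of regular functions are bounded at real points by absolute constants, as multilinear forms in $\|\cdot\|$. Differentiating the first-order condition twice shows that $u_h'$ and $u_h''$ are $O(1)$. Hence $\|\psi''\|_*=O(1)$.

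Run gradient descent for $u_h$ from $0$, with step $1/(1+2\tau)$ and oracle gradients. The exact update contracts by the factor $1-1/(2\kappa(1+2\tau))$, and each step adds expected error at most $\eta$. After $O(\log(1/\eta))$ steps, the expected error is $O(\eta)$. Two more calls give $\psi(h)$ with expected error $O(\eta)$ in each block.

The quotient $(\psi(h)-\psi(0))/h$ then estimates $\psi'(0)$ with expected error $O(h+\eta/h)$ in each block. Take $h=\sqrt\eta$, which is admissible for large enough $C$. $\square$

**The proof of Theorem 4.1.** Partition the levels $2,\dots,n$ greedily: start a segment with the next level, and extend it while its weight stays at most $\tau_0$. Every segment satisfies the hypothesis of Lemma A.3. Two consecutive segments weigh more than $\tau_0$ together, so there are at most $B$ segments.

Set $\eta_0=\eta$ and $\eta_{s+1}=(\eta_s/C)^2$, so that $\eta_s=C^2(\eta/C^2)^{2^s}$. The $s$-th segment turns an $\eta_s$-oracle into an $\eta_{s-1}$-oracle. At level $n$ the oracle is exact. The number of calls made by each segment is independent of the answers it receives, so expected costs multiply. Their product is at most
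$$\prod_{1\le s\le B}C\eta_s^{-2}\le\prod_{1\le s\le B}(C^2/\eta)^{2^{s+1}}\le(C^2/\eta)^{2^{B+2}}.\qquad\square$$

### A.3 Convergence

If $\nabla F$ is $L$-Lipschitz, then for every vector $v$ and step $\beta>0$,
$$F(x-\beta v)\le F(x)-\tfrac\beta2|\nabla F(x)|^2-\tfrac\beta2(1-L\beta)|v|^2+\tfrac\beta2|v-\nabla F(x)|^2.\tag{3}$$

**The proof of Theorem 4.2.** Consider the map from $x_1$ to $(x_1,\dots,x_i)$ under optimal play. By the chain rule, its first and second derivatives are bounded in $\|\cdot\|$ by $a_i$ and $b_i$, where $a_1=1$, $b_1=0$, and
$$a_i=(1+K)a_{i-1},\qquad b_i=(1+K)b_{i-1}+Sa_{i-1}^2.$$
Thus $\|\nabla^2F\|\le Ma_n^2+Gb_n=L_n$. Summing (3) gives the rate.

For sharpness, take small $\delta>0$, put $M'=M-G\delta$, and define
$$\phi(s)=(K-\delta)s+\tfrac{\delta^2}{S}\big(1-\cos\tfrac{Ss}\delta\big),\qquad
\chi(s)=\tfrac{G-\delta}\delta\sin(\delta s)+\tfrac{\delta^2}{M'}\big(1-\cos\tfrac{M's}\delta\big).$$
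Let $f_1=\chi(x_1+\dots+x_n)$ and $f_i=\frac12\big(x_i-\phi(x_1+\dots+x_{i-1})\big)^2$. All four derivative bounds hold. At $x_1=0$ all responses vanish, and the recurrences hold with equality for the parameters $(G-\delta,M',K-\delta,S)$. Hence $F''(0)\to L_n$ as $\delta\to0$. $\square$

**The proof of Theorem 4.3.** (a) Apply Section 3 with $a=1$ and $b=n$. Lemma 3.2 gives existence and uniqueness of the responses, and Lemma 3.1 shows that $\nabla F$ is $2$-Lipschitz.

Put $m=\lceil1/\epsilon\rceil$. By Lemmas A.1 and A.2, the output of Algorithm 1 can be reproduced surely within $1/(6m^2)$, using $O(\log(1/\epsilon))$ real queries in expectation. Call such an approximation a *sample*.

Iterate $x^{s+1}=x^s-v^s/6$. If $m$ divides $s$, let $v^s$ be the mean of $72m^2$ fresh samples at $x^s$. Otherwise, let $v^s$ be $v^{s-1}$ plus the mean of $m$ differences between a sample at $x^s$ and a sample at $x^{s-1}$. The two samples in a difference share one fresh draw of $(\alpha,t)$.

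Let $\bar v^s$ be the same expression formed from exact outputs at the same iterates. Then $|v^s-\bar v^s|\le1/(3m)$. Between restarts, $\bar v^s-\nabla F(x^s)$ is a martingale. If $s_0$ is the latest restart, Theorem 3.3 gives
$$\mathbb E|\bar v^s-\nabla F(x^s)|^2\le\frac1{8m^2}+\frac1{4m}\sum_{s_0\le s'<s}\mathbb E|v^{s'}|^2.$$
Consequently,
$$\sum_{s<N}\mathbb E|v^s-\nabla F(x^s)|^2\le\frac{N\epsilon^2}2+\frac12\sum_{s<N}\mathbb E|v^s|^2.$$
Summing (3) with $L=2$ and $\beta=1/6$ yields
$$\frac1N\sum_{s<N}\mathbb E|\nabla F(x^s)|^2\le\frac{12\Delta}N+\frac{\epsilon^2}2.$$
Take $N=\lceil24\Delta/\epsilon^2\rceil$ and return a uniformly random iterate. The number of samples is $O(m^2+mN)$.

(b) By (A2), $F$ is regular. So $|\nabla F|\le1$ and $\nabla F$ is $1$-Lipschitz. Apply Theorem 4.1 with $\eta=\epsilon^2/4$, and project the estimate onto the unit ball to obtain $v$. Its error is at most $2$ and has mean at most $\eta$. Its mean squared error is therefore at most $\epsilon^2/2$. Sum (3) with $L=\beta=1$. $\square$

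### A.4 Lower bounds

Both lower bounds use a chain of levels that amplifies a small oscillation. Put $\lambda=e^7$ and $A_j=\lambda^{-j}$.

**Lemma A.4.** *Let $j\ge10$, $\gamma\in[-1,1]$ and $\varphi\in\mathbb R$. Suppose $h$ is holomorphic on $|\operatorname{Im}s|<3j+1$, is real on $\mathbb R$, and satisfies $|h(s)-\gamma A_j\cos(s+\varphi)|\le A_j/20$ on that strip. Then $j|h'|\le\frac12$ on $\mathbb R$. The equation $R(s)=h(s+jR(s))$ has a holomorphic solution, real on $\mathbb R$, with*
$$|R(s)-\gamma A_j\cos(s+\varphi)|\le A_j/10\qquad(|\operatorname{Im}s|<3j).\tag{4}$$

*Proof.* We have $|h|\le\beta:=2e^{1-4j}$, and hence $|h'|\le2\beta$ on $|\operatorname{Im}s|<3j+\frac12$. Since $j\beta\le\frac14$, the map $u\mapsto h(s+ju)$ contracts the disc $|u|\le\beta$ with ratio at most $\frac12$. Its fixed point is holomorphic in $s$ and satisfies
$$|R(s)-h(s)|\le2j\beta^2=8je^{2-j}A_j\le A_j/20.\qquad\square$$

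**The chain.** Fix integers $T>m\ge10$. The first levels control scalars $y_m,\dots,y_{T-1}$, in this order, with $y_m$ belonging to the leader. The symbol $y_T$ denotes a linear function of later variables, specified below. Put $s_j=\sum_{i=m}^jiy_i$.

The leader's loss is $y_{m+1}$. For $m<j<T$, the level of $y_j$ has weight $\lambda/j$ and coupling $-y_{j+1}$. These weights sum to at most $\lambda\ln((T-1)/m)$.

Suppose the later levels respond with $y_T=R_T(s_{T-1})$, where $R_T$ satisfies (4) for $j=T$. We claim that $y_j=R_j(s_{j-1})$ for $m<j\le T$, where $R_j$ satisfies (4) with phase $\varphi_j=\varphi+(T-j)\pi/2$.

Given the claim for $j+1$, the reduced loss of $y_j$ has derivative
$$(j/\lambda)\big(y_j-h(s_{j-1}+jy_j)\big),\qquad h=\lambda R_{j+1}'.$$
Cauchy's estimate with radius $2$ shows that $h$ satisfies the hypothesis of Lemma A.4 with phase $\varphi_j$. The lemma proves the claim for $j$ and gives strong convexity with $\kappa=2$.

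On the unit tube $|\operatorname{Im}s_j|<j$. So the partial derivatives of $R_{j+1}(s_j)$ are at most $2je^{1-4(j+1)}\le1$ there, and this function is regular. Finally, $F(x)=R_{m+1}(mx)$. Hence $\Delta\le1$, and for real $x$,
$$\big|F'(x)+\gamma mA_{m+1}\sin(mx+\varphi_{m+1})\big|\le mA_{m+1}/10.\tag{5}$$

**The proof of Theorem 4.4.** Choose
$$m=\lfloor\tfrac17\ln(1/\epsilon)\rfloor-1,\qquad T=\lfloor me^{(\tau-1)/\lambda}\rfloor+1,\qquad Q=\lfloor e^{6T}\rfloor.$$
Then $m\ge10$, $m\ge\frac19\ln(1/\epsilon)$ and $A_{m+1}\ge\epsilon$.

Follow the chain by levels $z_1,\dots,z_Q$, each of weight $1/Q$, and put $y_T=\sum_kz_k$. The total coupling is at most $\tau$. Choose $k^*\in\{1,\dots,Q\}$ and $\varphi\in\{0,\pi/2\}$ uniformly and independently. All the new couplings are zero, except that of $z_{k^*}$, which is
$$-(QA_T/T)\sin(s_{T-1}+Tz_{k^*}+\varphi).$$
Its gradient on the unit tube is bounded by $QA_Te^T\le1$.

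The other $z_k$ respond with $0$, while $z_{k^*}$ solves $z=A_T\cos(s_{T-1}+Tz+\varphi)$. Lemma A.4 gives strong convexity with $\kappa=2$, and gives (4) with $\gamma=1$.

Every other nonzero reduced coupling is, up to sign, a sum of distinct variables, a function $R_{j+1}(s_j)$, or a sum of the two in disjoint variables. The problem therefore belongs to $\mathcal P(\tau,2)$.

The function $F$ does not depend on $k^*$. By (5), at every $x$ at least one of the two phases gives $|F'(x)|\ge0.6\,mA_{m+1}\ge6\epsilon$.

Run any algorithm on a dummy problem in which all couplings of the $z_k$ vanish. Let $p$ be the probability that it stops within $Q/2$ queries. Given its random choices, its first $\lfloor Q/2\rfloor$ queries miss $k^*$ with probability at least $\frac12$. In that case the true run agrees with the dummy run up to that point, whatever $\varphi$ is. Averaging over instances,
$$\mathbb E|F'(\hat x)|^2\ge p\cdot\tfrac12\cdot\tfrac12\cdot36\epsilon^2.$$
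A correct algorithm therefore has $p\le\frac19$. Its expected number of queries is at least
$$(1-p)\cdot\tfrac12\cdot\tfrac Q2\ge\tfrac{2Q}9\ge\tfrac19e^{6T}.$$
Finally, $6T\ge\frac23\ln(1/\epsilon)\,e^{(\tau-1)/\lambda}$. $\square$

**The proof of Proposition 4.5.** Computing the permanent of a $k\times k$ zero–one matrix $U$ with three ones in each row and column is #P-hard [19]. Suppose we know $c\in[0,3^k]$ and $D\ge\frac12$ such that $\gamma=(\operatorname{per}U-c)/D$ lies in $[-1,1]$. Initially we may take $c=0$ and $D=3^k$.

Use the chain with $m=10$ and $T=100k$, followed by levels $z_1,\dots,z_{k+1}$, and put $y_T=z_1$. For $i\le k$, the level of $z_i$ has weight $1/k$ and coupling $-z_{i+1}$. The last level has weight $1$ and coupling $-A_T\Gamma\sin(s_{T-1}+z_{k+1}+\varphi)$, where
$$\Gamma(z_1,\dots,z_k)=\frac1D\Big(\prod_{i\le k}\sin\big(k(Uz)_i\big)-c\prod_{i\le k}\sin(kz_i)\Big).$$
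The depth is $n=\Theta(k)$ and the total coupling is $O(\log n)$. We have $|\Gamma|\le e^{13k}$ for $\|\operatorname{Im}z\|<4$, and $k^{-k}\partial_1\cdots\partial_k\Gamma(0)=\gamma$.

Write $s=s_{T-1}$. The response $Z_i(s,z_{<i})$ of $z_i$ solves $u=h_i(u)$, where
$$h_{k+1}(u)=A_T\Gamma\cos(s+u+\varphi),\qquad h_i(u)=k^{-1}\partial_{z_i}Z_{i+1}(s,z_{<i},u).$$
Put $\beta=e^{1-4T+13k}$ and $\Omega_i=\{|\operatorname{Im}s|<3T,\ \|\operatorname{Im}z_{<i}\|<1+2i/k\}$. We show by downward induction that $Z_i$ is holomorphic on $\Omega_i$ with $|Z_i|\le\beta$.

On $\Omega_i$ we have $|h_i|\le\beta$ for $|\operatorname{Im}u|<1/k$. This is direct for $i=k+1$ and follows from Cauchy's estimate for $i\le k$. Hence $|h_i'|\le2k\beta\le\frac12$ for $|\operatorname{Im}u|\le1/(2k)$, and contraction on $|u|\le\beta$ completes the induction.

The bound on $h_i'$ gives strong convexity with $\kappa=2$. The $Z_i$ and the last coupling are bounded by $\beta$ on the tube of radius $1+1/k$, so they are regular. Thus (A1) and (A2) hold.

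Replacing $Z_i$ by $h_i(0)$ causes an error of at most $2k\beta^2$. The operator $k^{-1}\partial_{z_i}|_{z_i=0}$ does not increase the supremum norm from $\Omega_{i+1}$ to $\Omega_i$. Therefore
$$|Z_1(s)-\gamma A_T\cos(s+\varphi)|\le2k(k+1)\beta^2\le A_T/10,$$
which is (4) for $j=T$.

Choose $\varphi$ so that $\varphi_{11}=-\pi/2$. By (5), knowing $F'(0)$ within $A_{11}=e^{-77}$ determines $\gamma$ within $\frac15$. Round this estimate to a rational $\hat\gamma$ of bounded length with $|\hat\gamma-\gamma|\le\frac14$. Replace $c$ by $c+D\hat\gamma$, clipped to $[0,3^k]$, and replace $D$ by $D/4$. After $O(k)$ rounds $D<\frac12$, and the integer $\operatorname{per}U$ is determined. $\square$
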